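# Statistical and computational limits of signal extraction with a small eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse multivariate response regression with Gaussian noise of unknown covariance. We ask how well the first component of the signal extraction decomposition of Luo and Qi can be estimated when its eigenvalue is close to the next one. Let there be $n$ observations, $p\ge n$ predictors, $s$ relevant predictors and $K$ components, each of strength about $\theta$, and let $\Delta$ be the eigengap. For well-conditioned designs, $2K\le s\le p^{1/2-\nu}$, $n\gtrsim s\log p$ and the signal strength that Luo and Qi assume, the minimax squared error has order
$$1\wedge\{s\log p/\theta+(K\theta+s^2\log^2p)/\Delta^2\}.$$
When $K$ and $\theta$ grow as powers of $p$ and $n\ge s\sqrt K$, we also determine the polynomial-time limit. This result holds up to logarithmic factors and assumes the bipartite planted clique conjecture. No polynomial-time estimator is consistent until $\Delta$ reaches $s\sqrt K$. Beyond that point the term $s^2$ must be replaced by $s^2\sqrt K$, and a forward screening algorithm attains the resulting rate. Both barriers occur even where the whole regression function is easy to estimate. Finally, an example shows that, over a range of gaps, no tuning of the estimator of Luo and Qi improves the order of their bound.

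**Keywords:** multivariate regression; signal extraction; eigengap; minimax lower bound; planted clique; correlated noise.

## 1 Introduction

This paper concerns linear regression with many responses and many predictors, where the coefficient matrix has rank $K$ and at most $s$ nonzero rows. Bunea, She and Wegkamp (2012) and She (2017) prove oracle inequalities for the whole regression function. Ma, Ma and Sun (2020) attain nearly minimax rates with a fast algorithm when the signal is strong. Luo and Qi (2017) target the individual components of the singular value decomposition of the regression function. Their estimator, SiER, solves a penalized generalized eigenvalue problem, and their theory allows unknown correlations among the noise coordinates.

A single component is identified only through the gap $\Delta$ between its eigenvalue and the others. In the notation of Section 2, where $d$ bounds the trace of the noise covariance, their bound for the first component has order
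$$d\,\theta\,s\log p/\Delta^2. \tag{1.1}$$
We determine how far (1.1) can be improved. Omitting logarithms, and under the conditions of Section 3, the optimal squared errors are
$$\text{all estimators:}\quad \frac s\theta+\frac{K\theta+s^2}{\Delta^2},\qquad
\text{polynomial time:}\quad\begin{cases}1,&\Delta\ll s\sqrt K,\\[2pt] \dfrac s\theta+\dfrac{K\theta+s^2\sqrt K}{\Delta^2},&\Delta\gg s\sqrt K,\end{cases}$$
each truncated at one. The polynomial-time lower bound assumes the bipartite planted clique conjecture and a polynomially growing rank. All other results are unconditional. Neither rate involves $d$ or the number of responses.

Several earlier results are close to ours.

- Vu and Lei (2013) show that the product of $s\log p$ and the inverse squared gap is unavoidable in sparse principal component analysis. There only the leading subspace is sparse, while here all components share one support.
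- Li, Cai, Poor and Chen (2021) study small eigengaps without sparsity. Their gap requirement corresponds to our term $K\theta/\Delta^2$.
- Berthet and Rigollet (2013), Ma and Wu (2015) and Gao, Ma and Zhou (2017) prove computational lower bounds for signals too weak to be detected efficiently. Our signal is strong, and the loss of the factor $\sqrt K$ persists where efficient estimators are already consistent.

We borrow the following ideas. Concealing a sparse signal by lowering the noise variance comes from Ingster, Tsybakov and Verzelen (2010) and Verzelen (2012); see also Carpentier et al. (2022). The conversion of a graph to a Gaussian matrix, and the cloning of that matrix, follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). The deterministic part of our screening argument is as in Das and Kempe (2011). The selection rule (3.1) is in the style of Goldenshluger and Lepski (2011).

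Section 2 defines the model, Section 3 states the results, and Section 4 compares the rates in an example. Section 5 discusses the limits of the results. The proofs are in the appendices.

## 2 The model and the extracted components

We observe
$$Y=X\mathcal B+E,$$
where $Y$ is $n\times q$ and $X$ is a nonrandom $n\times p$ matrix with $p\ge3$. The columns of $X$ have mean zero and length $\sqrt n$. Let $Z=X/\sqrt n$ have columns $z_j$, and write the singular value decomposition as
$$\Theta=X\mathcal B=\sum_{k=1}^K\sqrt{\theta_k}\,\gamma_ku_k^{\rm T},\qquad\theta_1\ge\dots\ge\theta_K>0,\quad K\ge2 .$$
In the notation of Luo and Qi, $\theta_k=n\mu_k$ and $\gamma_k=Z\alpha_k$, and $\sqrt n\gamma_k$ is the $k$-th extracted predictor. Our loss is the square of $L(x,y)=\min_\pm\|x\pm y\|$. Unmarked norms are Euclidean or operator norms.

**Condition 1.** The rows of $E$ are independent $N(0,\Sigma)$ vectors with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le d$, where $d\ge K$.

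The bound $\|\Sigma\|\le 1$ fixes the unit of measurement. The matrix $\Sigma$ is unknown and may be singular. The noise constant $C_0^2$ of Luo and Qi has the order of $\operatorname{tr}\Sigma$.

**Condition 2.** The matrix $\mathcal B$ has at most $s$ nonzero rows, $\theta\le\theta_K\le\theta_1\le c_3\theta$, and $|\theta_j-\theta_k|\ge\Delta$ for all $j\ne k$. Here $0<\Delta\le\theta$, and $c_3\ge8$ is a constant.

Let $\mathcal P_k(X)$ be the set of pairs $(\mathcal B,\Sigma)$ satisfying Conditions 1 and 2. Luo and Qi assume that all adjacent eigenvalues are separated, but the proof of their Theorem 3.3(a) uses only the first gap. (We use the numbering of their arXiv version.) That theorem gives (1.1) when $\theta\gtrsim ds\log p$ and the restricted eigenvalue is bounded below.

**Condition 3** $(m,\phi)$**.** For every $J$ with $|J|\le m$, the eigenvalues of $Z_J^{\rm T}Z_J$ lie in $[\phi^{-1},\phi]$.

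Let $\mathcal X$ be the set of designs satisfying Condition 3 with $\phi=4$ and $m=\lfloor c_0n/\log p\rfloor$, where $c_0$ is a small absolute constant. When $n/(s\log p)$ is large, these designs satisfy the restricted eigenvalue condition of Luo and Qi (Bickel, Ritov and Tsybakov, 2009, Lemma 4.1). For a possibly randomized estimator $\hat\gamma=\hat\gamma(X,Y)$, put
$$\mathcal R(\hat\gamma,\psi)=\sup_{X\in\mathcal X}\ \sup_{\mathcal P_1(X)}P\{L^2(\hat\gamma,\gamma_1)\ge\psi\}.$$

Fix $\nu\in(0,1/4)$. The positive constants $c$ and $C$ depend only on $c_3$, $\phi$ and $\nu$, and $C_*$ denotes a sufficiently large constant of this kind.

## 3 Optimal rates in high-dimensional settings

### 3.1 The minimax rate

Let $P_J$ be the projection onto the span of the columns indexed by $J$. Let $\hat\gamma_J$ and $\hat u_J$ be the $k$-th left and right singular vectors of $P_JY$. Thus $\hat\gamma_J$ is the unpenalized SiER estimate based on the predictors in $J$. We choose the model whose estimate changes least when predictors are added:
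$$\hat J\in\arg\min_{|J|=s}\ \max_{|J'|=s}L(\hat\gamma_J,\hat\gamma_{J\cup J'}). \tag{3.1}$$
Define
$$\psi_{\rm stat}=1\wedge\left\{\frac{s\log p}{\theta}+\frac{K\theta}{\Delta^2}+\frac{(s\log p)^2}{\Delta^2}\right\}.$$

**Theorem 3.1.**

(a) *Suppose that $\theta\ge C_*ds\log p$. For every design $X$, every $k\le K$ and every member of $\mathcal P_k(X)$, we have $L^2(\hat\gamma_{\hat J},\gamma_k)\le C\psi_{\rm stat}$ with probability at least $1-e^{-5K}$.*

(b) *Suppose that $2K\le s\le p^{1/2-\nu}$ and $C_*s\log p\le n\le p$. Then every estimator satisfies $\mathcal R(\hat\gamma,c\psi_{\rm stat})\ge1/10$.*

In (1.1), the whole cost of variable selection is multiplied by $(\theta/\Delta)^2$. In $\psi_{\rm stat}$, that factor multiplies only the parametric term $K/\theta$ and the square of the selection cost.

### 3.2 A polynomial-time estimator

Let $J$ be a set of predictors and let $H$ be a $q\times r$ matrix with orthonormal columns. A *screening step with $H$* adds to $J$ the $s$ indices $j\notin J$ with the largest values of
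$$\|\tilde z_j^{\rm T}YH\|^2,\qquad \tilde z_j=(I-P_J)z_j/\|(I-P_J)z_j\|.$$

**Algorithm 3.1.** Given $s$, $K$, $k$ and an integer $T$, start from $J=\emptyset$.

1. Make $T$ screening steps with $H=I_q$.
2. Make $T$ screening steps, taking as $H$ the first $K$ right singular vectors of the current $P_JY$.
3. Make $T$ screening steps, taking as $H$ the current $\hat u_J$.

Return $\hat\gamma_J$.

**Theorem 3.2.** *Let $T\ge8\phi^3\log(c_3K\theta)$ and $b=sT\log p$. Suppose that $3sT\le p$, that Condition 3 $(3sT,\phi)$ holds, and that $\theta\ge C_*db$. For every member of $\mathcal P_k(X)$, each of the following holds with probability at least $1-e^{-5K}$.*

(a) *If $\Delta\ge C_*b\sqrt K$, the output of Algorithm 3.1 satisfies*
$$L^2(\hat\gamma_J,\gamma_k)\le C\left\{\frac b\theta+\frac{K\theta}{\Delta^2}+\frac{b^2\sqrt K}{\Delta^2}\right\}.$$

(b) *If $q=d=K$, then $\|P_JY-X\mathcal B\|_F^2\le CKb$ after Stage 1, whatever the gap.*

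(c) *If $q=K$ and $\Sigma$ is known, a polynomial-time estimator attains $L^2\le C\{b/\theta+K(\theta+n)/\Delta^2\}$.*

If $\theta$ is at most a power of $p$, we can take $b\asymp s\log^2p$. Part (b) then says that the whole regression function is estimated, up to logarithms, at the worst-case rate of least squares on the true support.

### 3.3 A computational lower bound

The gap requirement and the factor $\sqrt K$ in Theorem 3.2(a) are absent from Theorem 3.1. We show that both are necessary in polynomial time, under the following form of the bipartite planted clique conjecture of Brennan and Bresler (2020).

**Condition 4.** Let $m_1,m_2\to\infty$ be polynomially related, and let $k_i=o(\sqrt{m_i})$. Under the null hypothesis, we observe an $m_1\times m_2$ matrix of independent fair bits. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to one. For every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least $1/2$.

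We treat real arithmetic, Gaussian sampling and matrix factorizations as exact. The numerical parameters of a problem are supplied to the algorithm.

**Theorem 3.3.** *Assume Condition 4. Let $p\to\infty$ with $q=K$ and*
$$p^\nu\le K\le s/2,\qquad s\le p^{1/2-\nu},\qquad s\sqrt K\le n\le p.$$
*Put $\Delta_0=10^{-4}s\sqrt K/\log^2p$ and*
$$\psi_{\rm comp}=\begin{cases}1,&\Delta\le\Delta_0,\\ s^2\sqrt K/(\Delta^2\log^5p),&\Delta>\Delta_0.\end{cases}$$
*Then every randomized polynomial-time estimator satisfies $\mathcal R(\hat\gamma,c\psi_{\rm comp})\ge1/10$ for all large $p$.*

Theorems 3.1(b) and 3.3 together match Theorem 3.2(a) up to logarithms, both in the threshold and in the error above it, when $\theta$ is at most a power of $p$.

The powers of $K$ can be read as follows. A sparse perturbation of energy $s\sqrt K$ escapes efficient detection if its response direction is unknown, but only energy $s$ can be hidden in a known direction. The first quantity decides whether the leading component can be found at all. Once it is found, the geometric mean $sK^{1/4}$ decides how far it can be rotated unnoticed.

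### 3.4 A lower bound for SiER

The first SiER component is $Z\hat\alpha$, where $\hat\alpha$ maximizes
$$\frac{\|Y^{\rm T}Z\alpha\|^2}{\|Z\alpha\|^2+\tau\{(1-\lambda)\|\alpha\|^2+\lambda\|\alpha\|_1^2\}}\quad\text{subject to }\|Z\alpha\|=1. \tag{3.2}$$

**Theorem 3.4.** *Let $Z^{\rm T}Z=I_p$, $q=d=K=2$ and $\Sigma=I_2$. Let $s$ be even, with $C_*\le s\le\sqrt p$ and $\theta\ge C_*s\log p$. There is a $\mathcal B$ with $(\mathcal B,\Sigma)\in\mathcal P_1(X)$ for which the following holds with probability at least $0.9$. For all $\tau\ge0$ and $\lambda\in[0,1]$ simultaneously, every maximizer of (3.2) satisfies*
$$L^2(Z\hat\alpha,\gamma_1)\ge c\min\left\{1,\ \frac{\theta s\log p}{\Delta^2},\ \frac{p^{1-\nu}}\theta\right\}.$$

So when $\theta\le p^{1-\nu}$, the order of (1.1) is sharp for SiER in this model, even with tuning chosen by an oracle. Consistency of SiER then requires $\Delta\gg\sqrt{\theta s\log p}$, whereas (3.1) requires only $\Delta\gg\sqrt\theta+s\log p$. The penalty turns the estimate, within the signal space, toward a vector of smaller $\ell_1$ norm. Cui et al. (2026) describe a related bias of $\ell_1$ factor rotation.

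## 4 An example

Take $\theta=n$, so that the $\mu_k$ are of constant order. Let $p=n^2$, $s\asymp n^{0.7}$, $q=d=K\asymp n^{0.2}$ and $\Delta=n^x$. The table gives squared errors up to logarithms. The polynomial-time column assumes Condition 4.

| Range of $x$ | Minimax | Polynomial time | Bound (1.1) |
|---|---|---|---|
| $x<0.7$ | $1$ | $1$ | trivial |
| $0.7<x<0.8$ | $n^{1.4-2x}$ | $1$ | trivial |
| $0.8<x<0.9$ | $n^{1.4-2x}+n^{-0.3}$ | $n^{1.5-2x}$ | trivial |
| $0.9\le x\le1$ | $n^{-0.3}$ | $n^{-0.3}$ | $1\wedge n^{1.9-2x}$ |

At $x=0.8$ the polynomial-time error jumps from $1$ to $n^{-0.1}$, while the minimax error is $n^{-0.2}$. If $\Sigma$ were known, Theorem 3.2(c) would give $n^{1.2-2x}+n^{-0.3}$ in polynomial time. In this example, therefore, both barriers come from the unknown noise covariance.

## 5 Discussion

The eigengap dependence in the bound of Luo and Qi can be sharp for their estimator, but it is not sharp for the problem. Theorem 3.1 gives the full possible improvement. When the rank grows, Theorems 3.2 and 3.3 identify the part of it that can be computed.

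The results have the following limits.

- The lower bounds concern the first component and sparsity below $\sqrt p$.
- The hard instances with growing rank have clustered eigenvalues below the first. They say nothing about spectra in which all gaps are large.
- The computational bound is conditional, and it leaves logarithmic factors open.
- Algorithm 3.1 uses Condition 3, which is stronger than a restricted eigenvalue condition.

## Appendix A: Proofs of theorems

We use four standard facts.

**(F1)** The largest singular value of a standard Gaussian $m_1\times m_2$ matrix is at most $\sqrt{m_1}+\sqrt{m_2}+x$. If $m_1\ge m_2$, the smallest is at least $\sqrt{m_1}-\sqrt{m_2}-x$. Each bound fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $\xi\sim N(0,\Lambda)$, then $|\|\xi\|^2-\operatorname{tr}\Lambda|\le2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

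**(F3)** Let $G$ and $N$ be symmetric. Suppose that the $k$-th eigenvalue $\lambda$ of $G$, with unit eigenvector $x$, is at distance at least $\Delta$ from the others, and that $\|N\|\le\Delta/4$. Then the $k$-th unit eigenvector $x'$ of $G+N$ satisfies $L(x',x)\le3\|Nx\|/\Delta$. Indeed, $(G+N-\lambda I)x=Nx$, and by Weyl's inequality the other eigenvalues of $G+N$ are at least $3\Delta/4$ from $\lambda$.

**(F4)** If $m\ge2$ distributions have pairwise Kullback–Leibler divergences at most $(\log m)/2$, then every test among them errs with probability at least $1/(2e+1)$ under one of them (Massart, 2007, Corollary 2.18).

Write $\Theta=UDV^{\rm T}$ with $D^2=\operatorname{diag}(\theta_1,\dots,\theta_K)$. Let $J_0$ be a set of size $s$ containing the nonzero rows of $\mathcal B$, and let $e_k$ be the $k$-th coordinate vector. Define
$$F=EV,\qquad E_\perp=E(I-VV^{\rm T}),\qquad t=\operatorname{tr}\{(I-VV^{\rm T})\Sigma\}\le d,$$
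$$R_J=(I-P_J)UD,\qquad g_J=\|R_Je_k\|.$$
In the next two lemmas, $m\ge s$ is an integer and $b=m\log p$.

**Lemma 1.** *With probability at least $1-e^{-7K}$, we have $\|U^{\rm T}F\|\le6\sqrt K$ and, for all $|J|\le4m$,*
$$\|P_JF\|\le C\sqrt b,\qquad\|P_JE_\perp E_\perp^{\rm T}P_J-tP_J\|\le C(\sqrt{db}+b).$$

**Lemma 2.** *On the event of Lemma 1, suppose that $|J|\le3m$, $\theta\ge db$, and $\Delta\ge C'(\sqrt{K\theta}+b+\|R_J\|^2)$ for a large constant $C'$. Put*
$$\epsilon_J=\{\sqrt{K\theta}+b+\|R_J\|(g_J+\sqrt b)\}/\Delta.$$
*Then, for some $a\in[1/2,1]$,*
$$L(\hat\gamma_J,\gamma_k)\le C\{\epsilon_J+(g_J+\sqrt b)/\sqrt\theta\},\qquad L(V^{\rm T}\hat u_J,ae_k)\le C\epsilon_J.$$

### A.1 Proof of Theorem 3.1

**Part (a).** Take $m=s$. We may assume that $\Delta\ge C'(\sqrt{K\theta}+b)$, since otherwise the claim is trivial. If $J\supseteq J_0$, then $R_J=0$. So Lemma 2 gives $L(\hat\gamma_J,\gamma_k)\le r:=C\sqrt{\psi_{\rm stat}}$ for all such $J$ of size at most $2s$.

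The criterion in (3.1) is therefore at most $2r$ at $J_0$, and hence also at $\hat J$. It follows that
$$L(\hat\gamma_{\hat J},\gamma_k)\le L(\hat\gamma_{\hat J},\hat\gamma_{\hat J\cup J_0})+L(\hat\gamma_{\hat J\cup J_0},\gamma_k)\le3r.$$

**Part (b).** We may take $q=K$, by setting any further responses to zero. Put $s'=\lfloor s/2\rfloor$ and $p'=p-K$. It suffices to prove the bound for each of the three terms, truncated at one.

In Steps 1 and 2, fix $X\in\mathcal X$; the proof of Lemma 3 shows that this class is nonempty. Let $\Sigma=I$, and let $U$ be an orthonormal basis for the span of the first $K$ columns.

**Step 1: the term $s\log p/\theta$.** There are subsets $S_i$ of the other $p'$ indices, each of size $s'$, with $|S_i\triangle S_j|\ge s'/2$, whose number has logarithm at least $cs\log p$ (Massart, 2007, Lemma 4.10). Let $h_i$ be the unit vector proportional to $(I-UU^{\rm T})Z1_{S_i}$. By Condition 3, the normalizing factor is at least $1/(2\sqrt{s'})$, and so $\|h_i-h_j\|\ge1/(4\sqrt2)$.

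In the matrix $U\operatorname{diag}(2\theta+2\Delta,2\theta,\dots,2\theta)^{1/2}$, replace the first column of $U$ by $\sqrt{1-x^2}\,Ue_1+xh_i$, where $x^2\le1/2$. The resulting signals satisfy Condition 2. Their first components are at distance at least $cx$, and the divergences are at most $8\theta x^2$. Apply (F4) with $x^2=c(1\wedge s\log p/\theta)$.

**Step 2: the term $K\theta/\Delta^2$.** Let $h_i$ range over a $1/2$-separated subset of the unit sphere of $\mathbb R^{K-1}$ whose size has logarithm at least $cK$. Put $y_i=(\sqrt{1-x^2},xh_i)$ and
$$\Theta_i=U\{\sqrt{2\theta}\,I+(\sqrt{2\theta+2\Delta}-\sqrt{2\theta})y_iy_i^{\rm T}\}.$$
The first components $Uy_i$ are at distance at least $x/2$, and the divergences are at most $4x^2\Delta^2/\theta$. Apply (F4) with $x^2=c(1\wedge K\theta/\Delta^2)$.

**Step 3: a reduction.** The next lemma turns an estimator of $\gamma_1$ into an estimator of a hidden direction. It also gives Theorem 3.3.

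**Lemma 3.** *Under the assumptions of Theorem 3.1(b), there is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $M=\beta v^{\rm T}+\Gamma$, where $\Gamma$ is a standard Gaussian $p'\times K$ matrix, $\|v\|=1$, $\beta$ has at most $s'$ nonzero entries, and $\eta=\|\beta\|^2\le n-1$. Consider two cases.*

- *(A) $\eta=12\Delta$ and $\sqrt{K\theta}\le\varepsilon\Delta$. Put $r=\varepsilon$.*
- *(B) $0<v_1\le1/\sqrt2$, $\eta\le\varepsilon\Delta$ and $\sqrt{K\theta}\le\varepsilon\eta v_1$. Put $r=\varepsilon\eta v_1/\Delta$.*

*Suppose that $\mathcal R(\hat\gamma,r^2)<1/10$. In each case there is a randomized map from $M$ to a unit vector $\hat v$, not depending on $(\beta,v)$, which calls $\hat\gamma$ once and otherwise takes polynomial time. With probability at least $9/10-C\eta/n-Ce^{-cn}$, it gives $|\hat v^{\rm T}v|\ge1/2$, and in case (B) also $\hat v_1=0$ and $\hat v^{\rm T}v>0$.*

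**Step 4: the term $(s\log p)^2/\Delta^2$.** Let $\eta=c(s\log p\wedge\Delta)$ with $c\le\varepsilon\wedge(\nu/3)$. If $\sqrt{K\theta}>\varepsilon\eta/\sqrt2$, Step 2 already gives the bound.

Otherwise let $v=(e_1\pm e_2)/\sqrt2$ and $\beta=\sqrt{\eta/s'}\,1_S$, where $S$ is uniform among the sets of size $s'$. Let $Q_\pm$ be the two laws of $M$, let $Q_0$ be the law of $\Gamma$, and let $S'$ be an independent copy of $S$. The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963). Since $\eta/s'\le\nu\log p$,
$$1+\chi^2(Q_\pm,Q_0)=\mathbb E\exp\{\eta|S\cap S'|/s'\}\le\exp(s'^2p^{\nu}/p')\le\exp(p^{-\nu}).$$
For large $C_*$, and hence large $p$, the total variation distance between $Q_+$ and $Q_-$ is thus below $1/2$.

If $\mathcal R(\hat\gamma,r^2)<1/10$, case (B) shows that the sign of $\hat v_2$ identifies the hypothesis with probability at least $0.8$ under each. This is a contradiction. Since $r\asymp1\wedge(s\log p/\Delta)$, the proof is complete. ∎

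### A.2 Proof of Theorem 3.2

Take $m=sT$ and $\omega=1/(8\phi^3)$, so that $(1-\omega)^T\|\Theta\|_F\le1$.

**Lemma 4.** *For each $J$, let $H_J$ be a $q\times r$ matrix with orthonormal columns that is a function of $P_JY$. Let $J^+$ be the result of one screening step with $H_J$. With probability at least $1-e^{-7K}$, for all $|J|\le3m-s$,*
$$\|R_{J^+}V^{\rm T}H_J\|_F\le(1-2\omega)\|R_JV^{\rm T}H_J\|_F+C\sqrt b\,(r\wedge d)^{1/4}.$$

We work on the event of Lemma 1 and on the events of Lemma 4 for the three rules in Algorithm 3.1. Note that $\|R_J\|_F$ decreases as $J$ grows.

**Step 1: the first stage.** Iterating Lemma 4 with $H=I_q$ gives $\|R_J\|_F\le C\sqrt b\,d^{1/4}$ from the end of Stage 1 onward. If $q=d=K$, then
$$\|P_JY-\Theta\|_F^2\le\|R_J\|_F^2+K\|P_JF\|^2\le CKb.$$
This proves (b).

**Step 2: the second stage.** Throughout this stage,
$$\|P_JY-\Theta\|\le\|R_J\|+\|P_JF\|+\|P_JE_\perp\|\le C\sqrt{db}.$$
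The $(K+1)$-th singular value of $P_JY$ obeys the same bound. Hence
$$\sqrt\theta\,\|V^{\rm T}(I-HH^{\rm T})\|\le\|\Theta(I-HH^{\rm T})\|\le C\sqrt{db}.$$
For large $C_*$, the singular values of $V^{\rm T}H$ therefore lie in $[1-\omega,1]$. Lemma 4 now gives
$$\|R_{J^+}\|_F\le(1-\omega)\|R_J\|_F+C\sqrt b\,K^{1/4}.$$
From the end of Stage 2 onward, $\|R_J\|_F\le\varrho:=C\sqrt b\,K^{1/4}$, where we take $C\ge1$.

**Step 3: the third stage.** We may assume that $\Delta\ge C_*\sqrt{K\theta}$, since otherwise (a) is trivial. The gap assumption makes $\varrho^2/\Delta$ as small as we wish. So Lemma 2 applies throughout the stage, with
$$\epsilon_J\le(\sqrt{K\theta}+2\varrho\sqrt b+\varrho g_J)/\Delta. \tag{A.1}$$
In Lemma 4, replace $V^{\rm T}\hat u_J$ by $\pm ae_k$ on both sides. Each side changes by at most $C\varrho\epsilon_J$. Dividing by $a$ and using (A.1), we get
$$g_{J^+}\le(1-2\omega)g_J+C\sqrt b+C\varrho\epsilon_J\le(1-\omega)g_J+C\sqrt b+C\varrho\sqrt{K\theta}/\Delta.$$
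After $T$ steps, $g_J\le C\sqrt b+C\varrho\sqrt{K\theta}/\Delta$. Since $\varrho^2\le\Delta\le\theta$, it follows that
$$\epsilon_J\le C(\sqrt{K\theta}+bK^{1/4})/\Delta,\qquad g_J/\sqrt\theta\le C\sqrt{b/\theta}+C\sqrt{K\theta}/\Delta.$$
Lemma 2 now gives (a).

**Step 4: known covariance.** Draw an independent copy $E'$ of $E$. The matrices $Y_\pm=Y\pm E'$ are independent and have noise covariance $2\Sigma$, which changes only the constants. By (F1) and $K\le n$,
$$\|Y_+^{\rm T}Y_+-2n\Sigma-\Theta^{\rm T}\Theta\|\le C\sqrt{K(\theta+n)}$$
with probability at least $1-e^{-7K}$. By (F3), the $k$-th eigenvector $\hat u$ of $Y_+^{\rm T}Y_+-2n\Sigma$ has $L(\hat u,u_k)\le C\sqrt{K(\theta+n)}/\Delta$. This bound is trivial if the perturbation exceeds $\Delta/4$.

Make $T$ screening steps on $Y_-$ with $H=\hat u$. Lemmas 1 and 4, applied conditionally on $Y_+$, give $\|P_JY_-\hat u-\Theta\hat u\|\le C\sqrt b$. The normalized vector $P_JY_-\hat u$ therefore satisfies (c). ∎

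### A.3 Proof of Theorem 3.3

Let $\ell=\lfloor\sqrt K/\log p\rfloor$. We use Condition 4 for a $p'\times K$ matrix with planted sets $S$ and $W$ of sizes $s'$ and $\ell$.

**Step 1: from bits to Gaussian variables.** Put $a=1/(8\sqrt{\log p})$, and let $\varphi_a$ be the $N(a,1)$ density. On the interval $|x|\le4\sqrt{\log p}$ we have $1/2\le\varphi_a/\varphi_0\le\sqrt e$. Replace each one by a draw from the density proportional to $\varphi_a$ on this interval. Replace each zero by a draw from the density proportional to $2\varphi_0-\varphi_a$ on it. Rejection sampling, stopped after $p$ trials, does this with negligible error.

Both normalizing constants are $1+O(p^{-4})$. So a planted bit becomes $N(a,1)$ and a fair bit becomes $N(0,1)$, each within $O(p^{-4})$ in total variation.

Now add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. Up to total variation $o(1)$, this gives matrices $M_1$ and $M_2$ with independent standard Gaussian noise. Their common mean is $0$ under the null hypothesis and $a1_S1_W^{\rm T}/\sqrt2$ under the alternative. The latter has squared Frobenius norm $\eta_0=a^2s'\ell/2\ge12\Delta_0$.

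**Step 2: choice of the hidden signal.** Let $O$ be an orthogonal matrix with first column $K^{-1/2}1_K$. For $\eta\le\eta_0$ and a fresh standard Gaussian matrix $\Gamma'$, put
$$M=\sqrt{\eta/\eta_0}\,M_1O+\sqrt{1-\eta/\eta_0}\,\Gamma'.$$
Under the alternative, given $(S,W)$, this matrix has the form in Lemma 3, with $v=O^{\rm T}1_W/\sqrt\ell$ and $v_1=\sqrt{\ell/K}$.

If $\Delta\le\Delta_0$, take $\eta=12\Delta$ and case (A). Otherwise take $\eta=\varepsilon\Delta_0$ and case (B). In both cases $r^2\asymp\psi_{\rm comp}$ and $\eta/n\to0$. If the requirement on $\sqrt{K\theta}$ in Lemma 3 fails, then $K\theta/\Delta^2\ge r^2$, and Theorem 3.1(b) proves the claim. So we assume that it holds.

**Step 3: the test.** Suppose that $\mathcal R(\hat\gamma,r^2)<1/10$ for infinitely many $p$. Compute $\hat v$ from $M$, and reject when $\|M_2O\hat v\|_\infty\ge2\sqrt{\log p}$.

Under the null hypothesis, $M_2O\hat v$ is standard Gaussian, so the rejection probability tends to zero. Under the alternative, $|\hat v^{\rm T}v|\ge1/2$ with probability at least $9/10-o(1)$. On that event the coordinates in $S$ have conditional mean at least $a\sqrt{\ell/8}$ in absolute value. This exceeds a positive power of $p$, so the test rejects with probability at least $9/10-o(1)$. This contradicts Condition 4. ∎

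### A.4 Proof of Theorem 3.4

Split a set $S$ of size $s$ into two halves. Let $\alpha_1$ and $\alpha_2$ be unit vectors supported on $S$, with values on the two halves proportional to $(2,1)$ and $(-1,2)$, respectively. They are orthogonal, and $1_S^{\rm T}\alpha_2=\sqrt{s/10}$. Choose $\mathcal B$ so that
$$M=Z^{\rm T}Y=[\sqrt{\theta+\Delta}\,\alpha_1,\ \sqrt\theta\,\alpha_2]+\Gamma,$$
where $\Gamma$ is a standard Gaussian $p\times2$ matrix with rows $\Gamma_j$. For a unit vector $u=(u_1,u_2)$, write $u'=(-u_2,u_1)$. Let $\mathcal S_t$ denote soft thresholding at level $t$, and put $t_0=\sqrt{\nu\log p}/4$.

**Step 1: an event.** The following hold together with probability at least $0.9$.

1. $\|\Gamma^{\rm T}\alpha_i\|\le C$ for $i=1,2$, $\ \|\Gamma_S^{\rm T}\Gamma_S-sI\|\le C\sqrt s$, and $\max_j\|\Gamma_j\|\le3\sqrt{\log p}$.
2. For every unit $u$, at least $p^{1-\nu}$ indices $j\notin S$ have $\Gamma_ju\ge2t_0$.
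3. For every unit $u$ and every $t\ge0$,
$$|\langle\Gamma_{S^c}u',\mathcal S_t(\Gamma_{S^c}u)\rangle|\le C\sqrt{\log p}\,\{\|\mathcal S_t(\Gamma_{S^c}u)\|+1\}.$$

Item 1 follows from Chebyshev's inequality and a union bound.

For item 2, divide the plane into six equal sectors. In each sector, the number of rows of $\Gamma_{S^c}$ with length at least $4t_0$ is binomial with mean at least $p^{1-\nu/2}/12$. Such rows in the sector containing $u$ have $\Gamma_ju\ge2t_0$.

For item 3, note that $\Gamma u'$ is independent of $\Gamma u$. For fixed $(u,t)$, the left side is thus at most $4\sqrt{\log p}\,\|\mathcal S_t(\Gamma_{S^c}u)\|$, except with probability $2p^{-8}$. Take a union bound over a grid of mesh $p^{-3}$ in the angle of $u$ and in $t\le3\sqrt{\log p}$. Under item 1, both sides are $O(p\log p)$-Lipschitz, and the left side vanishes for larger $t$.

**Step 2: the optimality conditions.** Let $\hat\alpha$ maximize (3.2), and put $u=M^{\rm T}\hat\alpha/\|M^{\rm T}\hat\alpha\|$. Then $\hat\alpha$ maximizes $\alpha^{\rm T}Mu$ over a sublevel set of the convex denominator. So there are $a>0$, $t\ge0$ and a subgradient $\zeta$ of $\|\cdot\|_1$ at $\hat\alpha$ such that
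$$x:=a\hat\alpha=Mu-t\zeta=\mathcal S_t(Mu),\qquad x^{\rm T}Mu'=0. \tag{A.2}$$

Choose the sign so that $\epsilon=\|\hat\alpha-\alpha_1\|$ equals $L(Z\hat\alpha,\gamma_1)$. We may assume that $\epsilon$ is below a small constant. Then $a\le2\|M_Su\|\le C\sqrt\theta$ and $\|x_{S^c}\|\le a\epsilon$. If $t\le t_0$, item 2 gives $p^{1-\nu}t_0^2\le C\theta\epsilon^2$, and we are done. Assume from now on that $t>t_0$.

We claim that
$$|x_S^{\rm T}M_Su'|\le Ca(\epsilon\sqrt{\log p}+1). \tag{A.3}$$
If $t\ge3\sqrt{\log p}$, then $x_{S^c}=0$, and the left side vanishes by (A.2). Otherwise $a\ge\|M_Su\|-t\sqrt s\ge\sqrt\theta/2\ge\sqrt{\log p}$, and (A.3) follows from (A.2) and item 3.

Divide (A.3) by $a$, and use $\alpha_1^{\rm T}Mu'=-\sqrt{\theta+\Delta}\,u_2+O(1)$ and $\|M_S\|\le C\sqrt\theta$. This gives
$$|u_2|\le C(\epsilon+\theta^{-1/2}).$$

**Step 3: the rotation.** We have $\zeta_j=1$ whenever $\hat\alpha_j>0$, and at most $5s\epsilon^2/2$ indices in $S$ have $\hat\alpha_j\le0$. Hence $\|\zeta_S-1_S\|\le C\epsilon\sqrt s$. Also,
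$$\|M_Su'-u_1\sqrt\theta\,(\alpha_2)_S\|\le C(\sqrt\theta|u_2|+\sqrt s).$$
Since $1/\sqrt{10}>1/4$, these bounds give $|\zeta_S^{\rm T}M_Su'|\ge\sqrt{\theta s}/4$.

By item 1, $u^{\rm T}M_S^{\rm T}M_Su'=-\Delta u_1u_2+O(\sqrt\theta)$. Substituting $x_S=M_Su-t\zeta_S$ in (A.3), we obtain
$$t\sqrt{\theta s}/4\le C\Delta\epsilon+C\sqrt{\theta\log p}.$$
Since $t>t_0$ and $s\ge C_*$, it follows that $\epsilon\ge c\sqrt{\theta s\log p}/\Delta$. ∎

## Appendix B: Proofs of technical lemmas

**Proof of Lemma 1.** If $Q$ has orthonormal columns, then $Q^{\rm T}F$ is distributed as a standard Gaussian matrix multiplied by a contraction. So (F1) gives the first bound with probability at least $1-e^{-8K}$. For fixed $J$, it also gives $\|P_JF\|\le\sqrt{4m}+\sqrt K+\sqrt{2x}$ with probability at least $1-e^{-x}$.

For a fixed unit vector $y$, (F2) gives $|\|E_\perp^{\rm T}y\|^2-t|\le2\sqrt{dx}+2x$ with probability at least $1-2e^{-x}$. The norm of a symmetric operator on the range of $P_J$ is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Such a net exists with at most $9^{4m}$ points, and there are at most $p^{8m}$ sets $J$. Take $x=Cb$ and use $b\ge K$. ∎

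**Proof of Lemma 2.** Write $P=P_J$, $R=R_J$ and $A=PYV=UD-R+PF$. Then $A^{\rm T}A=D^2+N$, where
$$N=DU^{\rm T}F+F^{\rm T}UD-R^{\rm T}R-R^{\rm T}F-F^{\rm T}R+F^{\rm T}PF.$$
The columns of $R$ lie in the range of $P_{J\cup J_0}$, so $\|R^{\rm T}F\|\le C\|R\|\sqrt b$. Therefore $\|N\|\le\Delta/4$ and $\|Ne_k\|\le C\Delta\epsilon_J$.

Let $(\tilde\sigma,\tilde\gamma,\tilde u)$ be the $k$-th singular triple of $A$. By (F3), with a suitable sign, $\|\tilde u-e_k\|\le C\epsilon_J$. We have
$$A\tilde u=\sqrt{\theta_k}\gamma_k-Re_k+PFe_k+A(\tilde u-e_k)$$
and $\|A\|\le C\sqrt\theta$. Normalizing gives $L(\tilde\gamma,\gamma_k)\le C\{\epsilon_J+(g_J+\sqrt b)/\sqrt\theta\}$.

On the range of $P$ we have $PYY^{\rm T}P=AA^{\rm T}+tI+N'$, with $\|N'\|\le C(\sqrt\theta+b)\le\Delta/8$. The $k$-th eigenvalue of $AA^{\rm T}$ is at least $\Delta/2$ from all the others, including zero. So (F3) gives $L(\hat\gamma_J,\tilde\gamma)\le C\epsilon_J$, which proves the first claim.

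The $k$-th singular value $\hat\sigma$ of $PY$ satisfies $\tilde\sigma^2\le\hat\sigma^2\le\tilde\sigma^2+d+\Delta/8\le4\tilde\sigma^2$. Since $V^{\rm T}\hat u_J=A^{\rm T}\hat\gamma_J/\hat\sigma$ and $A^{\rm T}\tilde\gamma=\tilde\sigma\tilde u$, the second claim holds with $a=\tilde\sigma/\hat\sigma$. ∎

**Proof of Lemma 3.**

*Construction.* Put $n'=n-1$, and let the columns of the $n\times n'$ matrix $Q$ be an orthonormal basis of $1_n^\perp$. Draw independent standard Gaussian arrays: $Y_0$ and $X_0$ of size $n'\times K$, $\Gamma_1$ of size $n'\times p'$, and $g\in\mathbb R^K$. If $\|Y_0\|>2\sqrt{n'}$, return an arbitrary unit vector; this has probability at most $e^{-cn}$. Otherwise set
$$X_1=\frac{Y_0M^{\rm T}}{\sqrt{4n'}}+\left(I-\frac{Y_0Y_0^{\rm T}}{4n'}\right)^{1/2}\Gamma_1 .$$
Let $X$ be $Q[X_0,X_1]$ with its columns rescaled to length $\sqrt n$. Let $U$ be the Gram–Schmidt basis of $QX_0$. Put
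$$Y=UD+QY_0+n^{-1/2}1_ng^{\rm T},\qquad D^2=\begin{cases}2\theta I&\text{in case (A)},\\2\theta I+2\Delta e_1e_1^{\rm T}&\text{in case (B)}.\end{cases}$$
In this proof $U$ and $D$ denote these matrices, and not the singular value decomposition of the signal.

Compute $x=\pm U^{\rm T}\hat\gamma(X,Y)$, with the sign that makes $x_1\ge0$. In case (B), then set $x_1$ to zero. Return $\hat v=x/\|x\|$, or an arbitrary unit vector if $x=0$.

*Distribution of the data.* Given $Y_0$, the columns of $X_1$ are independent, with laws $N(\beta_jY_0v/\sqrt{4n'},I)$. So, up to total variation $e^{-cn}$, the rows of $(X_1,Y_0)$ are independent copies of a pair $(w,y)$ with
$$y\sim N(0,I),\qquad w\mid y\sim N(\beta v^{\rm T}y/\sqrt{4n'},\,I).$$
With $\rho=\eta/(4n'+\eta)$, Gaussian conditioning gives
$$y\mid w\sim N\left(\frac{(1-\rho)\beta^{\rm T}w}{\sqrt{4n'}}\,v,\ \Sigma\right),\qquad\Sigma=I-\rho vv^{\rm T}.$$

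Changing the law of $g$ to $N(0,\Sigma)$ costs at most $C\rho$ in total variation. After this change, conditionally on $(X_0,X_1)$, the data follow the fixed-design model exactly. The noise covariance is $\Sigma$, and the signal is
$$\Theta=UD+fv^{\rm T},\qquad f=(1-\rho)QX_1\beta/\sqrt{4n'}.$$
This signal uses at most $K+s'\le s$ predictors. Unconditionally, $Q^{\rm T}f\sim N(0,\rho I)$, independently of $U$.

Put $h=\|f\|^2$ and $\xi=U^{\rm T}f$. Except with probability $\rho+Ce^{-cn}$,
$$\eta/6\le h\le\eta/3,\qquad\|\xi\|\le\sqrt K,\qquad X\in\mathcal X. \tag{B.1}$$
The first statement follows from (F2), and the second from Markov's inequality. For the third, the rows of $[X_0,X_1]$ have covariance between $I$ and $5I/4$. By (F1) and a union bound, for small $c_0$, every submatrix with at most $c_0n/\log p$ columns has singular values in $[0.9\sqrt{n'},1.25\sqrt{n'}]$. After the columns are normalized, the singular values lie in $[1/2,2]$.

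*Location of the first component.* Assume (B.1). Then
$$\Theta^{\rm T}\Theta=D^2+hvv^{\rm T}+N,\qquad N=D\xi v^{\rm T}+v\xi^{\rm T}D,\qquad\|N\|\le4\sqrt{K\theta}.$$
For small $\varepsilon$, Weyl's inequality shows in both cases that the eigenvalues lie in $[\theta,8\theta]$ and that the first gap is at least $\Delta$. The instance thus belongs to $\mathcal P_1(X)$. So $L(\hat\gamma,\gamma_1)\le r$ with conditional probability at least $9/10$, and we work on that event. If $u$ is the first eigenvector of $\Theta^{\rm T}\Theta$, then
$$U^{\rm T}\gamma_1=(Du+\xi\,v^{\rm T}u)/\sqrt{\theta_1}. \tag{B.2}$$

In case (A), (F3) gives $L(u,v)=O(\varepsilon)$. Also $\|\xi\|/\sqrt\theta\le\varepsilon$. By (B.2), $U^{\rm T}\hat\gamma=\pm\sqrt{2\theta/\theta_1}\,v+O(\varepsilon)$, and so $|\hat v^{\rm T}v|\ge1/2$.

In case (B), we have $\|N\|=O(\varepsilon hv_1)$. So (F3), applied to $D^2$, gives, with a suitable sign,
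$$\|u-e_1\|\le Chv_1/\Delta=O(\varepsilon v_1).$$
Hence $v^{\rm T}u=v_1\{1+O(\varepsilon)\}$. Also $\theta_1-2\theta=2\Delta\{1+O(\varepsilon)\}$. Let the subscript $\perp$ denote projection orthogonal to $e_1$. The eigenvector equation gives
$$(\theta_1-2\theta)u_\perp=h(v^{\rm T}u)v_\perp+(Nu)_\perp,\qquad\text{so}\qquad u_\perp=\frac{hv_1}{2\Delta}\{v_\perp+O(\varepsilon)\}.$$

The first coordinate of (B.2) is $1+O(\varepsilon)$, so our choice of sign aligns $\hat\gamma$ with $\gamma_1$. Both $r$ and $\|\xi\|/\sqrt\theta\le\sqrt{K\theta}/\Delta$ are $O(\varepsilon hv_1/\Delta)$. Therefore
$$x=\sqrt{2\theta/\theta_1}\ \frac{hv_1}{2\Delta}\,\{v_\perp+O(\varepsilon)\}.$$
Since $\|v_\perp\|\ge1/\sqrt2$, we get $\hat v^{\rm T}v\ge1/2$ for small $\varepsilon$. ∎

**Proof of Lemma 4.** Fix $J$ and a set $S$ of size $s$ disjoint from $J$. Let $\tilde Z_S$ have columns $\tilde z_j$, $j\in S$. The Schur complement $Z_S^{\rm T}(I-P_J)Z_S$ has eigenvalues in $[\phi^{-1},\phi]$ and diagonal entries in $[\phi^{-1},1]$. Hence $\tilde Z_S^{\rm T}\tilde Z_S$ has unit diagonal and eigenvalues in $[\phi^{-1},\phi^2]$.

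Condition on $P_JE$. This fixes $H=H_J$ and $A=R_JV^{\rm T}H$, and does not change the law of $\tilde Z_S^{\rm T}E$. We have
$$\tilde Z_S^{\rm T}YH=\tilde Z_S^{\rm T}A+\tilde Z_S^{\rm T}EH.$$
The last term is Gaussian with covariance $(H^{\rm T}\Sigma H)\otimes(\tilde Z_S^{\rm T}\tilde Z_S)$. This covariance has operator norm at most $\phi^2$ and squared Frobenius norm at most $\phi^2s(r\wedge d)$. Its trace, $s\operatorname{tr}(H^{\rm T}\Sigma H)$, does not depend on $S$.

Apply (F2) with $x=Cb$, a Gaussian tail bound for the cross term, and a union bound over $(J,S)$. With the stated probability, for all such pairs,
$$\left|\|\tilde Z_S^{\rm T}YH\|_F^2-\|\tilde Z_S^{\rm T}A\|_F^2-s\operatorname{tr}(H^{\rm T}\Sigma H)\right|\le C\sqrt b\,\|A\|_F+Cb\sqrt{r\wedge d}.$$

Choose such a set $S$ containing $J_0\setminus J$. The columns of $A$ lie in the span of $\tilde Z_S$, so $\|\tilde Z_S^{\rm T}A\|_F^2\ge\|A\|_F^2/\phi$. The selected set $\hat S$ maximizes $\|\tilde Z_S^{\rm T}YH\|_F^2$, and the trace terms cancel in the comparison. Thus
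$$\|\tilde Z_{\hat S}^{\rm T}A\|_F^2\ge\|A\|_F^2/(2\phi)-Cb\sqrt{r\wedge d}.$$
Finally,
$$\|(I-P_{J^+})A\|_F^2\le\|A\|_F^2-\phi^{-2}\|\tilde Z_{\hat S}^{\rm T}A\|_F^2\le(1-4\omega)\|A\|_F^2+Cb\sqrt{r\wedge d}.$$
Taking square roots proves the lemma. ∎

## References

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*; arXiv:1806.07508.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

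Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B. and Wang, Y. (2022). Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. *Bernoulli* 28; arXiv:2010.13679.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026). Beyond vintage rotation: bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

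Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

Luo, R. and Qi, X. (2017). Signal extraction approach for sparse multivariate response regression. *J. Multivariate Anal.* 153; arXiv:1508.01105.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30; arXiv:1403.1922.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

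Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

She, Y. (2017). Selective factor extraction in high dimensions. *Biometrika* 104; arXiv:1403.6212.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.
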